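\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\Nb}{\bar N}
\newcommand{\sech}{\operatorname{sech}}

\title{SUMAC: Online False Discovery Rate Control with Corrupted Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online procedures such as LORD++ and SAFFRON control the \emph{false discovery rate (FDR)} over a stream of independent $p$-values. When the $p$-values come from one database, a single record typically moves each of them by a factor close to one. This \emph{multiplicative sensitivity} is the basis of private FDR control. We ask whether the FDR guarantee is itself insensitive to a single record.

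It is not. For every database size, replacing one record can push the FDR of SAFFRON or LORD++ arbitrarily close to $1$, although the replacement only increases some non-null $p$-values by an arbitrarily small factor. We then show that a little noise repairs the problem. Suppose that an adversary who sees the whole stream may change every $p$-value by a factor of up to $e^{\pm\rho}$. Our algorithm keeps the FDR below $\alpha$ at all times, and it surely makes every discovery that LORD++ makes on the clean data at level $\alpha-O(\sqrt{\rho\log(1/\rho)})$. Unlike the guarantee that follows from differential privacy, this one does not depend on the number of discoveries. The method applies to a general class of monotone rules, and over that class no i.i.d.\ noise improves the loss by more than the logarithmic factor.
\end{abstract}

\section{Introduction}

A large database is rarely collected to answer one question. A biobank or an experimentation platform tests a long sequence of hypotheses on the same individuals, and must decide on each before seeing the next. Alpha-investing \cite{FS08} and its successors LORD++ \cite{JM18,RYWJ17} and SAFFRON \cite{RZWJ18} control the expected fraction of false discoveries in this setting. Each discovery earns wealth, which is spent on testing later hypotheses at more generous levels.

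In such a database, one individual affects every $p$-value, but affects each only slightly. For standard tests on $n$ records, a record changes the logarithm of any $p$-value that is not already tiny by at most $\eta=O(\sqrt{(\log n)/n})$ \cite{DSZ18}. The PAPRIKA algorithm of Zhang, Kamath, and Cummings \cite{ZKC20} uses this property for private online testing. It adds noise of scale about $\eta c/\varepsilon$ to the log $p$-values, removes SAFFRON's data-dependent candidacy count from the wealth, and stops after $c$ discoveries.

We ask a question about the same objects that does not involve privacy. \emph{If the FDR is controlled on a database, is it still controlled on a neighboring one?} As in the strong contamination model of robust statistics, the altered record may depend on all the other data. For a single test at a fixed level the answer is yes, since the error probability grows by at most a factor $e^\eta$. For an $\varepsilon$-differentially private procedure the answer is also yes, since the FDR grows by at most a factor $e^\varepsilon$. But that argument needs noise that grows with $c$, whereas online FDR control is meant to allow discoveries to continue indefinitely.

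\paragraph{Related Work.}
The closest results concern the offline Benjamini--Hochberg (BH) procedure. Chen, Szechtman, and Seri \cite{CSS25} and Zhang et al.\ \cite{ZPXV25} study adversaries who overwrite some of the $p$-values arbitrarily. Our adversary may touch all of them, but only slightly. Su's FDR-linking theorem \cite{Su18} implies that in our model BH has FDR at most $\alpha'(1+\log(1/\alpha'))$, where $\alpha'=e^\rho\alpha\le1$. Fischer, Xu, and Ramdas \cite{FXR24} extend that theorem to online BH and to the LOND procedure. This bound does not tend to $\alpha$ as $\rho\to0$, and we show that nothing like it holds for LORD++ or SAFFRON. The e-LOND procedure \cite{XR24} tolerates arbitrary dependence, so it tolerates small perturbations. However, with the usual non-increasing weights, the levels of LOND and e-LOND tend to zero even if discoveries arrive at a constant rate. To our knowledge, no earlier result covers adversarial perturbations for rules that reinvest their wealth as LORD++ does, without a cap on discoveries.

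Several ideas in our analysis are borrowed. The link between privacy and robustness goes back to \cite{DL09}, and \cite{LAG19} use privacy noise to certify robustness. Paying only for positive answers is the principle behind \textsc{SparseVector} \cite{DR14} and target charging \cite{CL23}. Condition \eqref{eq.key} below has the form of ex-post R\'enyi privacy \cite{GKK25}. Bounding selection bias by information follows \cite{RZ16}, and exponential supermartingales for the false discovery proportion appear in \cite{KR20}.

\paragraph{Our Results.}
Section~\ref{s.attack} shows that one record can drive the FDR of SAFFRON and LORD++ arbitrarily close to $1$ (Theorem~\ref{thm.attack}). For SAFFRON the attack works through the candidacy step, and the length of the stream it needs does not depend on $n$.

Section~\ref{s.algo} presents our algorithm, Sech-squared Undercutting for Monotone Alpha-investing under Corruption (SUMAC, Algorithm~\ref{alg}). Its FDR and power guarantees are Theorems~\ref{thm.fdr} and~\ref{thm.power}. The main point is that robustness is governed by the information leaked \emph{per discovery}, whereas privacy is governed by the total. For the standard tests above, SUMAC therefore tolerates $o(\sqrt{n/\log n})$ corrupted records at vanishing cost, on a stream of any length. Theorem~\ref{thm.smooth} identifies settings where no noise is needed, and Theorem~\ref{thm.lower} shows that no other i.i.d.\ noise does substantially better. All proofs are in the appendices. We have not optimized constants, and we report no experiments.

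\section{Preliminaries}

\subsection{Background on Multiplicative Sensitivity}

Two databases of $n$ records are \emph{neighbors} if they differ in one record. We write $x\vee y=\max\{x,y\}$.

\begin{definition}[Multiplicative Sensitivity \cite{DSZ18}]
A $p$-value function has sensitivity $(\eta,\mu)$ if, for all neighbors $D,D'$, either $p(D),p(D')\le\mu$ or $e^{-\eta}p(D)\le p(D')\le e^{\eta}p(D)$.
\end{definition}

The floored value $p\vee\mu$ is again a valid $p$-value, and replacing $r$ records changes it by a factor of at most $e^{r\eta}$. After flooring, the following model therefore covers $r$ corrupted records with $\rho=r\eta$.

\begin{definition}[Perturbation]
A random stream $q=(q_t)$ is a \emph{$\rho$-perturbation} of $p=(p_t)$ if $e^{-\rho}p_t\le q_t\le e^{\rho}p_t$ for all $t$. Each $q_t$ may depend on the entire stream $p$. Unless stated otherwise, $(p,q)$ is independent of the algorithm's noise.
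\end{definition}

The definition also covers errors with no adversary behind them, such as small relative errors from a nuisance parameter estimated on the whole database.

\subsection{Background on Online False Discovery Rate Control}

Let $\mathcal H^0$ be the fixed set of indices of true nulls, and let $R_t\in\{0,1\}$ indicate rejection at time $t$. Write $N_t=\sum_{j\le t}R_j$, $\Nb_t=N_t\vee1$, and $V_t=\sum_{j\le t,\,j\in\mathcal H^0}R_j$. The error metrics are
\[
\FDP(t)=\frac{V_t}{\Nb_t},\qquad \FDR(t)=\E[\FDP(t)],\qquad \mFDR(t)=\frac{\E V_t}{\E\Nb_t}.
\]
We allow $p$-values in $[0,\infty)$. A stream is \emph{valid} if each null $p$-value satisfies $\Pr(p_t\le y)\le y$ for all $y\ge0$, and the null $p$-values are independent of each other and of the non-null ones.

Fix $0<W_0<\alpha<1$, a constant $\lambda\in(0,1)$, and a positive non-increasing sequence $\gamma_1,\gamma_2,\dots$ with sum one. Let $\tau_j$ be the time of the $j$th rejection, with $\tau_0=0$. Put $W_1=\alpha-W_0$ and $W_j=\alpha$ for $j\ge2$, so that $W_0+\dots+W_N=\alpha N$ for $N\ge1$. Both procedures below reject when $p_t\le\alpha_t$:
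\begin{align}
\text{LORD++:}\qquad&\alpha_t=\sum_{j:\tau_j<t}W_j\,\gamma_{t-\tau_j},\label{eq.lord}\\
\text{SAFFRON:}\qquad&\alpha_t=\min\Big\{\lambda,\ (1-\lambda)\sum_{j:\tau_j<t}W_j\,\gamma_{1+|\{i:\ \tau_j<i<t,\ p_i>\lambda\}|}\Big\}.\label{eq.saffron}
\end{align}
A hypothesis with $p_i\le\lambda$ is a \emph{candidate}, and SAFFRON spends no wealth on it. The levels of LORD++ never exceed $\alpha$, because the indices $t-\tau_j$ are distinct.

\begin{theorem}[\cite{RYWJ17,RZWJ18,Fis21}]\label{thm.known}
On a valid stream, LORD++ and SAFFRON satisfy $\FDR(t)\le\alpha$ for all $t$. This remains true if they are stopped after a fixed number of rejections.
\end{theorem}

Our results apply to the following class. Here $d$ ranges over all binary sequences and $x$ over all non-negative sequences.

\begin{definition}[Investing Rule]\label{def.rule}
An \emph{investing rule} at level $\alpha$ with smoothness $s\ge0$ consists of non-negative levels $f_t(d,x)$, which depend only on $d_{1:t-1}$ and $x_{1:t-1}$, and a non-decreasing weight $w\ge0$ with $\int_0^1w=1$, such that:
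\begin{enumerate}
\item[(B)] $f_t(d,x)w(x_t)\le1$ and $\sum_{j\le t}f_j(d,x)w(x_j)\le\alpha\,(1\vee\sum_{j\le t}d_j)$ for all $t$;
\item[(M)] $f_t$ is coordinatewise non-decreasing in $d$ and non-increasing in $x$;
\item[(S)] $f_t(d,e^{-u}x)\le e^{su}f_t(d,x)$ for all $u\ge0$.
\end{enumerate}
The rule is \emph{simple} if $w\equiv1$ and $f_t$ depends only on $d$, in which case $s=0$. The \emph{noiseless run} on a stream $x$ sets $R_t=I(x_t\le f_t(R,x))$.
\end{definition}

LORD++ is a simple rule. SAFFRON violates (S), and we give a smooth version of it in Section~\ref{s.algo}.

\section{Fragility of online false discovery rate control}\label{s.attack}

We use the truncated exponential test from \cite{DSZ18,ZKC20}. The database has $n$ i.i.d.\ records in $[0,1]^k$ with independent features. The $t$th null hypothesis states that feature $t$ has density proportional to $e^{-y}$ on $[0,1]$. Its $p$-value is the probability that a sum of $n$ such variables exceeds the observed sum of feature $t$. This stream is valid whatever the laws of the non-null features, so Theorem~\ref{thm.known} applies to the clean database.

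\begin{theorem}\label{thm.attack}
Fix an integer $L\ge1$ and $\beta\in(0,1)$. For every $n\ge1$, every $\rho>0$, and each procedure below, there are a length $k$, a law for the database, and a replacement for the first record such that the stated event has probability at least $1-\beta$. The replacement leaves the null $p$-values unchanged and multiplies each non-null $p$-value by a factor in $[1,e^\rho]$.
\begin{enumerate}
\item[(a)] For SAFFRON, $\FDP(k)=L/(L+1)$.
\item[(b)] Take any simple rule with positive levels such that, for some $a_0>0$, $f_t(d)\ge a_0$ whenever $d_{t-1}=1$. LORD++ is an example. For its noiseless run stopped after $L+1$ rejections, $\FDP(k)=L/(L+1)$.
\item[(c)] For LORD++ without stopping, if $\gamma_{t+1}/\gamma_t\to1$, then $\FDP(k)\ge L/(L+1)-\beta$.
\end{enumerate}
In (a) and (b), $k$ depends on neither $n$ nor $\rho$.
\end{theorem}

The condition in (c) holds for the usual choices, such as $\gamma_t\propto t^{-1.6}$. For this sequence, with $\alpha=0.05$, $W_0=\alpha/2$, and $\lambda=1/2$, the proof of (a) gives SAFFRON an FDR above $0.4$ on about $4\times10^5$ hypotheses.

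The attack resembles insider trading. The stream contains many \emph{gates}, which are non-nulls whose $p$-values sit at their rejection thresholds. The altered record decides which gates are rejected. It looks ahead for a run of small null $p$-values and lets through only the gate just before that run. The procedure invests its reward immediately and rejects the whole run.

The attack uses degenerate alternatives. Theorem~\ref{thm.smooth} will show that for LORD++ some concentration of this kind is necessary.

\section{Robust online false discovery rate control}\label{s.algo}

SUMAC lowers each $p$-value by a small random factor and shifts the threshold to compensate. It needs no knowledge of the length of the stream or of the number of discoveries.

\begin{algorithm}[H]
\caption{SUMAC$(f,b)$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} stream $q_1,q_2,\dots$, investing rule $f$, noise scale $b\in(0,1/2]$.
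\State Let $Z\ge0$ have $\Pr(Z\ge z)=\sech^2(z/(2b))$ for $z\ge0$. Set the shift $A=\log\E e^{Z}$.
\For{each $p$-value $q_t$}
\State Sample an independent copy $Z_t$ of $Z$.
\State Output $R_t=I\big(q_t\le f_t(R,q)\,e^{Z_t-A}\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

To misdirect the wealth of a simple rule, the adversary must pass information about the future through the decisions. Without noise, one discovery placed at any of $K$ gates carries $\log_2K$ bits. With noise, each discovery carries a bounded amount, however long the adversary waits.

The shape of the noise serves two purposes. Because it is one-sided, it never destroys a discovery, which matters when each discovery funds the next. In addition, $\varphi(z)=\sech^2(z/2)$ solves $\varphi'^2/(\varphi(1-\varphi))=\varphi$. Thus the Fisher information in a decision is at most a constant times the probability of rejection. SUMAC is not differentially private.

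\begin{theorem}\label{thm.fdr}
Let $f$ be an investing rule at level $\alpha$ with smoothness $s$, and let $q$ be a $\rho$-perturbation of a valid stream. Suppose that $\kappa=2(1+s)\rho/b\in(0,1/2]$, and set
\[
\xi=-\log(1-\kappa^2),\qquad \Delta=\sqrt{\alpha\xi}+\xi .
\]
Then SUMAC run on $q$ satisfies:
\begin{enumerate}
\item[(a)] $\mFDR(t)\le\alpha+2\Delta$ for all $t$;
\item[(b)] for each $\beta\in(0,1)$, with probability at least $1-\beta$, simultaneously for all $t$,
\[\FDP(t)\le\alpha+2\Delta+\frac{3\Delta\log(1/\beta)}{\xi\Nb_t};\]
\item[(c)] $\FDR(t)\le\alpha+\big(10+4\log_2(1/\xi)\big)\Delta$ for all $t$.
\end{enumerate}
\end{theorem}

Here $\Delta=O(\sqrt\alpha\,\kappa+\kappa^2)$. Letting $\rho\to0$ shows that $\FDR(t)\le\alpha$ on clean data. The power guarantee needs no distributional assumption.

\begin{theorem}\label{thm.power}
On any $\rho$-perturbation of any stream $p$, SUMAC rejects every hypothesis that the noiseless run of $f$ rejects on the stream $e^{3b+\rho}p$.
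\end{theorem}

\begin{corollary}\label{cor}
There is an absolute constant $C$ with the following property. Let $0<\rho\le1/100$, $b=\sqrt{\rho\log(1/\rho)}$, and $Cb<\alpha_0<1$. Run SUMAC with LORD++ at level $\alpha=\alpha_0-Cb$ on a $\rho$-perturbation of a valid stream $p$. Then $\FDR(t)\le\alpha_0$ for all $t$. Moreover, SUMAC makes every discovery that LORD++ makes on $p$ when $\alpha$ and $W_0$ are multiplied by $e^{-4b}$. This level is at least $\alpha_0-(C+4)b$.
\end{corollary}

For $r$ corrupted records, Theorem~\ref{thm.fdr} needs only $b\gg r\eta$. An argument through the privacy of \textsc{SparseVector} with $c$ discoveries needs $b\gg r\eta c$, or $b\gg r\eta\sqrt c$ with advanced composition.

The adaptivity of SAFFRON can be kept if its candidacy indicator is softened. Fix $a>0$ and $\nu>1$. Let $v(y)=\min\{1,(y/\lambda)^a\}$, $\bar v=\int_0^1v$, and $\gamma(y)=y^{-\nu}/\sum_{i\ge1}i^{-\nu}$. Define
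\begin{equation}\label{eq.soft}
f_t=\bar v\,\min\Big\{1,\ \sum_{j:\tau_j<t}W_j\,\gamma\Big(1+\sum_{\tau_j<i<t}v(x_i)\Big)\Big\},\qquad w=v/\bar v .
\end{equation}
Appendix~\ref{app.power} verifies that this is an investing rule with $s=a\nu$. As $a\to\infty$ it tends to \eqref{eq.saffron}, up to the truncation and ties at $\lambda$. Continuous weights of this kind go back to \cite{PC06}.

Theorem~\ref{thm.fdr} rests on the next lemma. It compares the corrupted run with a clean one whose law may be very far away. Throughout, a \emph{stopping time} means a bounded stopping time of the sequence $R_1,R_2,\dots$.

\begin{lemma}\label{lem.key}
Let $P$ be the law of a run of Algorithm~\ref{alg}, or of a noiseless run, on a valid stream $x$. Let $(\mathcal G_t)$ be a filtration to which $R_t$, $f_t(R,x)$, and $w(x_t)$ are adapted. Let $Q$ be a law with density $\Lambda_t$ with respect to $P$ on each $\mathcal G_t$. Suppose that $\xi\in(0,1/2]$ and
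\begin{equation}\label{eq.key}
\E_P\big[\Lambda_\sigma^2\,e^{-\xi N_\sigma}\big]\le1\qquad\text{for every stopping time }\sigma.
\end{equation}
Then conclusions (a)--(c) of Theorem~\ref{thm.fdr} hold under $Q$, with $\Delta=\sqrt{\alpha\xi}+\xi$.
\end{lemma}

\subsection{Testing with Diffuse $p$-values}

Randomness in the data can replace the noise, even though the adversary sees it.

\begin{theorem}\label{thm.smooth}
Let $p$ be a valid stream of independent $p$-values with distribution functions $F_t$. Suppose that for some $\xi\in(0,1/2]$, $F_t(e^{2\rho}y)\le e^\xi F_t(y)$ for all $t$ and $y$. Then the noiseless run of any simple rule on any $\rho$-perturbation of $p$ satisfies (a)--(c) of Theorem~\ref{thm.fdr} with this $\xi$.
\end{theorem}

If every $F_t$ is concave on $[0,\infty)$, as in the Gaussian shift model, the hypothesis holds with $\xi=2\rho$ for $\rho\le1/4$. Plain LORD++ then has $\mFDR\le\alpha+O(\sqrt{\alpha\rho}+\rho)$.

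The theorem also protects SUMAC, with a simple rule, against an adversary who \emph{sees the noise}. Condition on the non-null $p$-values and apply it to the stream $p_te^{A-Z_t}$. Since $z\mapsto\log\Pr(Z\ge z)$ is $(1/b)$-Lipschitz, the hypothesis holds with $\xi=2\rho/b$ for $\rho\le b/4$.

\subsection{Choice of Noise}

A larger shift $A$ costs power, and a smaller one leaves less room for noise. No choice of distribution escapes this tradeoff.

\begin{theorem}\label{thm.lower}
In Algorithm~\ref{alg}, replace $Z$ by any non-negative random variable with $A=\log\E e^Z\in(0,1]$. For all $\alpha\le1/2$ and $\rho>0$, there are a simple rule at level $\alpha$, a $\rho$-perturbation of a valid stream, and a time $k$ such that
\[
\FDR(k)\ge\alpha+\frac1{1000}\min\Big\{\alpha,\ \frac{\sqrt\alpha\,\rho}{A}\Big\}.
\]
\end{theorem}

In the proof, the FDP concentrates above this value while the number of discoveries grows without bound. So for $\kappa\le\sqrt\alpha$, the term $2\Delta$ in Theorem~\ref{thm.fdr}(b) has the right order, and part (c) is tight up to its logarithm.

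Now fix a target $\alpha_0\le1/2$ and let $\rho\to0$. The shift lowers the effective level to $\alpha e^{-A}$, and $A+\rho/A\ge2\sqrt\rho$. Any such scheme that achieves $\FDR\le\alpha_0$ for all simple rules therefore has $\alpha e^{-A}\le\alpha_0-\Omega(\sqrt\rho)$. The calculation behind Corollary~\ref{cor} applies to all simple rules and matches this within a factor $O(\sqrt{\log(1/\rho)})$. We do not know whether data-dependent noise, or a method tailored to LORD++, can do better.

\appendix

\section{Proof of Theorem~\ref{thm.attack}}

We first reduce to a statement about streams. Let $G$ be the survival function of a sum of $n$ null features. It decreases continuously and strictly from $1$ to $0$ on $[0,n]$, so null $p$-values are uniform. A non-null feature equal to a constant $y\in(0,1)$ has $p$-value $G(ny)$, which can be any number in $(0,1)$.

By lowering the first record's entry, the adversary can multiply this $p$-value by any factor between $1$ and $G((n-1)y)/G(ny)$. This ratio is continuous, exceeds $1$, and tends to infinity as $y\to1$. Hence it is at least some $e^{\rho_n}>1$ on $\{y:G(ny)\le\alpha\}$. We may assume that $\rho\le\rho_n$. So we can prescribe the non-null $p$-values, raise any of them by a sufficiently small amount, and raise those that are at most $\alpha$ by the factor $e^\rho$.

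In each construction, a \emph{block} starts with one non-null gate followed by $L$ nulls. A block is \emph{lucky} if its $L$ null $p$-values are all at most $a_0$, which has probability $a_0^L$. A \emph{filler} is a non-null with $p$-value above $\alpha\vee\lambda$. Fillers will never be rejected.

\paragraph{Part (b).}
Let $g_t=f_t(0)>0$. By (B), $\sum_tg_t\le\alpha$. Choose $m$ with $\sum_{t>m}g_t\le\beta/2$ and $K$ with $(1-a_0^L)^K\le\beta/2$. The stream consists of $m$ fillers and then $K$ blocks. A gate at time $t$ has $p$-value $g_t$.

With probability at least $1-\beta$, some block is lucky and every null has $p_t>g_t$. The adversary slightly raises every gate except that of the first lucky block. That gate is then the first rejection. Each of the next $L$ nulls follows a rejection, so it is tested at level at least $a_0$ and is rejected.

\paragraph{Part (a).}
Let $a_0=\min\{\lambda,(1-\lambda)(\alpha-W_0)\gamma_1\}$, and choose $K$ with $(1-a_0^L)^K\le\beta/2$. Put
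\[
g_i=(1-\lambda)W_0\,\gamma_{m+1+(i-1)L},\qquad i=1,\dots,K,
\]
where $m$ is so large that $g_1<\lambda$ and $KLg_1\le\beta/2$. Choose $H\ge L$ with $(1-\lambda)\alpha(L+1)\gamma_{H+1}\le g_K$. The stream consists of $m$ fillers and then $K$ blocks. The gate of block $i$ has $p$-value $g_i$. Each block ends with $H$ further non-nulls, called \emph{switches}, with $p$-value $\lambda$. A switch is a candidate unless it is raised.

With probability at least $1-\beta$, some block is lucky and all null $p$-values exceed $g_1$. Let $i^*$ be the first lucky block. The adversary raises every gate except that of block $i^*$, keeping them below $\lambda$. In each block before $i^*$, it raises as many switches as the block has candidate nulls. Each of these blocks then has exactly $L$ non-candidates. In block $i^*$, it raises all $H$ switches.

After the fillers and up to the first rejection, all levels are at most $g_1$, and gate $i$ is tested at level exactly $g_i$. So the first rejection is gate $i^*$. While the subsequent $p$-values are candidates, the sum in \eqref{eq.saffron} contains the term $(\alpha-W_0)\gamma_1$, so the level is at least $a_0$. Hence all $L$ nulls of the block are rejected. The raised switches exceed $\lambda$ and are not rejected.

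After these switches, every index of $\gamma$ in \eqref{eq.saffron} is at least $H+1$. The level is then at most $g_K$, and all remaining $p$-values exceed $g_K$. The run ends with one true discovery and $L$ false ones.

For the numerical example, $\gamma_1\approx0.4375$ and $a_0\approx0.00547$. Take $L=1$, $K=400$, $m=10$, and $H=1000$. The condition on $H$ reads $4\gamma_{1001}\le\gamma_{410}$, which holds. Also $(1-a_0)^K<0.12$ and $Kg_1<0.05$, so the FDR exceeds $0.83/2$.

\paragraph{Part (c).}
Let $a_0=\alpha\gamma_L$. Choose an integer $m>2(L+1)/\rho$, and put $m_j=m+j(L+1)$. Choose $J$ with $JL/m_J\ge L/(L+1)-\beta$, and then $K$ with $J(1-a_0^L)^K\le\beta/2$.

The first $m$ hypotheses are non-nulls with $p_t=W_0\gamma_t$, and all are rejected. They are followed by $JK$ blocks, separated by fillers, with gates at times $t_1<\dots<t_{JK}$. Set $t_0=m$. Since $\gamma_{t+1}/\gamma_t\to1$ and $\gamma_t\to0$, we can successively choose $t_i>t_{i-1}+L$ so that
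\[
\gamma_{t_i-t_{i-1}-L}\le e^{\rho/2}\gamma_{t_i}\quad\text{for all }i,\qquad g:=e^{\rho/2}\alpha m_J\gamma_{t_1}\le\min\Big\{\alpha,\frac{\beta}{2JKL}\Big\}.
\]
All rejections before $t_i$ occur by time $t_{i-1}+L$. If there are $N\ge1$ of them, \eqref{eq.lord} gives
\begin{equation}\label{eq.window}
\alpha N\gamma_{t_i}\le\alpha_{t_i}\le e^{\rho/2}\alpha N\gamma_{t_i}.
\end{equation}

Group the blocks into epochs $j=0,\dots,J-1$ of $K$ consecutive blocks each. A gate at time $t_i$ in epoch $j$ has $p$-value $\alpha m_j\gamma_{t_i}\le\alpha$. With probability at least $1-\beta$, every epoch has a lucky block and all null $p$-values exceed $g$. In each epoch, the adversary leaves the gate of the first lucky block alone and multiplies the other gates by $e^\rho$.

Suppose inductively that epoch $j$ starts with $m_j$ rejections. While $m_j\le N\le m_{j+1}$, inequality \eqref{eq.window} shows that the untouched gate is rejected. It also shows that the raised gates are not, since $m_{j+1}/m_j<e^{\rho/2}$. The $L$ nulls after the rejected gate are tested at levels at least $\alpha\gamma_L$ and are rejected. The nulls after any other gate are tested at levels at most $g$ and are not. So the epoch adds exactly one true discovery and $L$ false ones. The final FDP is $JL/m_J$.\qed

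\section{Proofs of Theorems~\ref{thm.fdr} and~\ref{thm.smooth}}

In both proofs the clean comparison run uses the stream $x=e^\rho p$. It is valid and satisfies $e^{-2\rho}x\le q\le x$.

\begin{proof}[Proof of Theorem~\ref{thm.fdr}]
Let $P$ and $Q$ be the joint laws of $(p,q,R)$ when SUMAC is run on $x$ and on $q$, respectively. Let $\mathcal G_t=\sigma(p,q,R_{1:t})$. The two laws agree on $\mathcal G_0$. Let $\pi$ and $\pi'$ be the probabilities that $R_t=1$ given $\mathcal G_{t-1}$, under $P$ and $Q$. By (M) and (S),
\[
f_t(R,x)\le f_t(R,q)\le e^{2s\rho}f_t(R,x).
\]
If $p_t=0$ or $f_t(R,x)=0$, then $\pi=\pi'\in\{0,1\}$. Otherwise, let $\varphi(z)=\sech^2((z\vee0)/2)$. Then $\pi=\varphi(z)$ and $\pi'=\varphi(z')$, where
\[
z=\frac1b\Big(A+\log\frac{x_t}{f_t(R,x)}\Big),\qquad z-\kappa\le z'\le z .
\]
We have $-(\log\varphi)'=\sqrt{1-\varphi}$, and this function is non-decreasing. Therefore
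\begin{equation}\label{eq.step}
0\le\pi'-\pi\le\pi'\log(\pi'/\pi)\le\kappa\pi'\sqrt{1-\pi}.
\end{equation}
In all cases, $\pi\in\{0,1\}$ forces $\pi'=\pi$. So the densities $\Lambda_t$ exist, and such steps do not increase $\Lambda_t^2e^{-\xi N_t}$. If $0<\pi<1$, step $t$ multiplies this process by a factor whose conditional mean under $P$ is
\[
(1-\kappa^2)\frac{\pi'^2}{\pi}+\frac{(1-\pi')^2}{1-\pi}
=1+\frac{(\pi'-\pi)^2}{\pi(1-\pi)}-\frac{\kappa^2\pi'^2}{\pi}\le1,
\]
where the inequality is \eqref{eq.step}. The process is thus a $P$-supermartingale starting at $1$, and optional stopping gives \eqref{eq.key}. Since $\xi\le\log(4/3)<1/2$, Lemma~\ref{lem.key} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.smooth}]
Let $P$ and $Q$ be the laws of the decisions in the noiseless runs on $x$ and on $q$, and let $\mathcal G_t=\sigma(R_{1:t})$. Fix $d\in\{0,1\}^t$ and write $\alpha_j=f_j(d)$. The run on $q$ can produce $d$ only if $p_j\le e^\rho\alpha_j$ whenever $d_j=1$, and $p_j>e^{-\rho}\alpha_j$ whenever $d_j=0$. By independence and the hypothesis on $F_j$,
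\[
Q(d)\le\prod_{j:d_j=1}F_j(e^\rho\alpha_j)\prod_{j:d_j=0}\big(1-F_j(e^{-\rho}\alpha_j)\big)\le e^{\xi\sum_jd_j}P(d).
\]
Hence $\Lambda_t\le e^{\xi N_t}$, and $\E_P[\Lambda_\sigma^2e^{-\xi N_\sigma}]\le\E_P\Lambda_\sigma=1$. Lemma~\ref{lem.key} applies.
\end{proof}

\section{Proofs of Theorem~\ref{thm.power} and Corollary~\ref{cor}}\label{app.power}

\begin{proof}[Proof of Theorem~\ref{thm.power}]
Since $\sech^2(z/2)\le4e^{-z}$, the variable $Z/b$ is stochastically dominated by $\log4$ plus a standard exponential. So $A\le b\log4-\log(1-b)\le3b$ for $b\le1/2$.

Let $x=e^{3b+\rho}p$, so that $x\ge e^Aq\ge q$. Let $d$ be the decisions of the noiseless run on $x$. Suppose that $d_j\le R_j$ for all $j<t$ and that $d_t=1$. By (M),
\[
e^Aq_t\le x_t\le f_t(d,x)\le f_t(R,q).
\]
Since $Z_t\ge0$, we get $R_t=1$. The claim follows by induction.
\end{proof}

We next verify Definition~\ref{def.rule} for \eqref{eq.lord} and \eqref{eq.soft}. In both, adding a rejection adds a non-negative term to the sum and does not lower the coefficient of any existing term. In \eqref{eq.soft}, $v$ is non-decreasing and $\gamma$ is decreasing. This gives (M). For LORD++, each $W_j$ is spent at most once and the levels are at most $\alpha$, which gives (B).

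For \eqref{eq.soft}, we have $f_tw\le v\le1$. The function $U(y)=\sum_{i\ge0}\gamma(y+i)$ is convex and $U(y)-U(y+1)=\gamma(y)$. Hence $\delta\gamma(y)\le U(y)-U(y+\delta)$ for $\delta\in[0,1]$. Telescoping with $\delta=v(x_t)$ shows that the $j$th term contributes at most $W_jU(1)=W_j$ to $\sum_tf_tw(x_t)$, which gives (B). Finally, $v(e^{-u}y)\ge e^{-au}v(y)$ and $\gamma(1+e^{-au}y)\le e^{a\nu u}\gamma(1+y)$, which gives (S) with $s=a\nu$.

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $s=0$, $b\le1/2$, and $\kappa=2\sqrt{\rho/\log(1/\rho)}\le1/2$. Since $\kappa^2\le\xi\le\frac43\kappa^2$, the excess in Theorem~\ref{thm.fdr}(c) is $O(\kappa\log(1/\kappa))=O(b)$. This determines $C$. Next, $3b+\rho\le4b$, and running LORD++ on $e^{4b}p$ is the same as multiplying $\alpha$ and $W_0$ by $e^{-4b}$. The induction in the proof of Theorem~\ref{thm.power} applies equally to $x=e^{4b}p$.
\end{proof}

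\section{Proof of Theorem~\ref{thm.lower}}

The adversary may use a smaller perturbation, so assume that $\rho\le\sqrt\alpha A$. Let $m=\lceil1/\alpha\rceil\le2/\alpha$ and $\theta=\rho/(4A)\le1/\sqrt m$.

\paragraph{A vote that the adversary can bias.}
Let $\phi(z)=\Pr(Z\ge z)$. Then $\phi(0)=1$. Also $\phi(2A)\le1/2$, since $\E Z\le A$ by Jensen's inequality. Cover $[0,2A]$ by $\lceil A/\rho\rceil\le2A/\rho$ consecutive intervals of length $2\rho$. One of them, say $[z-\rho,z+\rho]$, satisfies
\[
\pi_+-\pi_-\ge\theta,\qquad\text{where }\pi_\pm=\phi(z\mp\rho).
\]
For $0\le\ell<m$, let $B_\ell(\pi)=\Pr(\mathrm{Bin}(m,\pi)>\ell)$. Then $B_\ell'(\pi)=m\Pr(\mathrm{Bin}(m-1,\pi)=\ell)$. At most $4\sqrt m$ values of $\ell$ lie within distance $\sqrt m$ of the interval $(m-1)[\pi_-,\pi_-+\theta]$. By Chebyshev's inequality, the corresponding derivatives sum to at least $3m/4$ at every $\pi\in[\pi_-,\pi_-+\theta]$. Integrating, we can fix $\ell$ with
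\[
\delta:=B_\ell(\pi_+)-B_\ell(\pi_-)\ge\tfrac3{16}\sqrt m\,\theta .
\]

\paragraph{The rule and the stream.}
All null $p$-values are uniform. Let $\zeta=\alpha/(2mK)$. The stream starts with $K$ blocks, each with three parts.
\begin{enumerate}
\item There are $m$ non-null \emph{gates} with $p$-value $\zeta e^{z-A}$, tested at level $\zeta$. The block is \emph{open} if more than $\ell$ gates are rejected.
\item There are $m$ non-null \emph{prizes} with $p$-value $\zeta e^{-A}$. They are tested at level $\zeta$ if the block is open, and at level $0$ otherwise.
\item There are $h$ nulls. They are tested at level $1/h$ if the block is open and all its prizes were rejected, and at level $0$ otherwise.
\end{enumerate}
Suppose that the blocks produce $N$ rejections, of which $N'$ are prizes. Set $W=\max\{0,\alpha N-\alpha-N'/m\}$. The stream ends with $J$ rounds of $K^2$ fresh nulls each. The first round divides the wealth $W$ equally among its tests. Each later round divides $\alpha$ times the number of rejections in the previous round.

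All levels are non-decreasing in the decisions, since $\alpha\ge1/m$. For large $K$ they are at most $1$. To check the budget, suppose that $j$ blocks have so far tested nulls at a positive level. The total spent is at most $\alpha+j\le\alpha(1+mj)$, and at least $(m+1)j$ rejections have occurred. So (B) holds during the blocks. Since $j\le N'/m$, the rounds spend only unspent wealth. Thus the rule is a simple rule at level $\alpha$.

\paragraph{The perturbation.}
In a given block, let $E$ be the event that some null has $p$-value at most $e^{-A}/h$. The adversary multiplies the block's gates by $e^{-\rho}$ on $E$, and by $e^\rho$ otherwise. The block then opens with probability $B_\ell(\pi_+)$ or $B_\ell(\pi_-)$, respectively. If it opens, all its prizes are rejected.

Let $U$ count the block's nulls with $p_t\le e^{Z_t-A}/h$. Let $\omega$ be the probability that the block opens, and let $n_0$ and $n_1\le2m$ be its expected numbers of false and true discoveries. Then
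\[
n_0=\omega\,\E U+\delta\operatorname{Cov}(U,I(E)).
\]
As $h\to\infty$, we have $\E U\to1$ and $\Pr(E^c)\to\exp(-e^{-A})$. Since $Z\ge0$, we also have
\[
\E[U\mid E^c]=\frac{\E U-e^{-A}}{1-e^{-A}/h}\to1-e^{-A}.
\]
Therefore, using $A\le1$,
\[
\operatorname{Cov}(U,I(E))=\Pr(E^c)\big(\E U-\E[U\mid E^c]\big)\to e^{-A}\exp(-e^{-A})>\tfrac14 .
\]
Fix $h$ so large that $\Gamma:=n_0-\omega\ge\delta/4$.

\paragraph{The limit.}
The blocks are i.i.d. As $K\to\infty$, $W/K$ converges in probability to $W^*=\alpha(n_0+n_1)-\omega$, which is non-negative because $n_1\ge m\omega$. A null tested at level $y\to0$ is rejected with probability $(1-o(1))y$. By induction and the law of large numbers, round $i$ makes $K(\alpha^{i-1}W^*+o_P(1))$ rejections. Letting $K\to\infty$ and then $J\to\infty$,
\[
\frac{V_k}K\to n_0+\frac{W^*}{1-\alpha}=\frac{\alpha n_1+\Gamma}{1-\alpha},\qquad \frac{N_k}K\to\frac{n_1+\Gamma}{1-\alpha}.
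\]
So $\FDP(k)-\alpha$ converges in probability to
\[
\frac{(1-\alpha)\Gamma}{n_1+\Gamma}\ge\frac12\cdot\frac{\delta/4}{2m+\delta/4}\ge\frac{\delta}{24m}\ge\frac{\rho}{512A\sqrt m}>\frac{\sqrt\alpha\,\rho}{1000A}.
\]
Bounded convergence gives the claim for $\FDR(k)$.\qed

\section{Proof of Lemma~\ref{lem.key}}

We first collect facts about the clean run. We then transfer them to $Q$, using concentration when there are many discoveries and closeness of $P$ and $Q$ when there are few.

\paragraph{The clean run.}
Work under $P$, with $Z_t=A=0$ in the noiseless case. Let $\mathcal F_t$ be generated by the non-null entries of $x$ together with $x_{1:t}$ and $R_{1:t}$. For $j\in\mathcal H^0$, put
\[
\alpha_j=f_j(R,x),\qquad S_j=\alpha_jw(x_j)\in[0,1],\qquad X_j=R_j-S_j .
\]
The variables $x_j$ and $Z_j$ are independent of each other and of $\mathcal F_{j-1}$. Validity of $x$, the identity $\E e^{Z_j-A}=1$, and monotonicity of $w$ give
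\begin{equation}\label{eq.means}
\E_P[R_j\mid\mathcal F_{j-1}]\le\alpha_j\le\E_P[S_j\mid\mathcal F_{j-1}].
\end{equation}
Define the martingale
\[
M_t=\sum_{j\le t,\,j\in\mathcal H^0}\big(X_j-\E_P[X_j\mid\mathcal F_{j-1}]\big).
\]
Each conditional mean is a fixed non-positive function of $\alpha_j$. So $M_t$ is $\mathcal G_t$-measurable. By (B), almost surely under both $P$ and $Q$,
\begin{equation}\label{eq.VM}
V_t\le\alpha\Nb_t+M_t .
\end{equation}

For $u\in(0,1)$, we have $(1+u)^{R_j}(1-u)^{S_j}\le uR_j+(1-u)^{S_j}\le1+uX_j$. By \eqref{eq.means}, the product of these factors over the nulls is a supermartingale. With (B), this gives, for every stopping time $\sigma$,
\begin{equation}\label{eq.exp}
\E_P\big[(1+u)^{V_\sigma}(1-u)^{\alpha\Nb_\sigma}\big]\le1 .
\end{equation}

Fix a time $k$. For $m\ge1$, let $\sigma(m)$ be the smaller of $k$ and the time of the $m$th rejection. We claim that
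\begin{equation}\label{eq.mom}
\E_PM_{\sigma(m)}^2\le2\alpha m,\qquad \E_P\big[M_{\sigma(m)}/\Nb_{\sigma(m)}\big]\le0 .
\end{equation}
For the first bound, $X_j^2\le R_j+S_j$. Orthogonality of increments, \eqref{eq.means}, and (B) then give
\[
\E_PM_{\sigma(m)}^2\le2\,\E_P\sum_{j\le\sigma(m),\,j\in\mathcal H^0}S_j\le2\alpha m .
\]
For the second, fix a null $j\le k$ and condition on all $x_i,Z_i$ with $i\ne j$. This fixes $\alpha_j$ and the event $\{j\le\sigma(m)\}$. As a function of the independent variables $(-x_j,Z_j)$, the quantity $X_j$ is non-decreasing. By (M) and induction, so is every decision. Hence $1/\Nb_{\sigma(m)}=1/(1\vee\min\{N_k,m\})$ is non-increasing. Harris's inequality \cite{Har60} states that a non-decreasing and a non-increasing function of independent variables have non-positive covariance. So the $j$th term of $M_{\sigma(m)}/\Nb_{\sigma(m)}$ has non-positive mean, which proves \eqref{eq.mom}.

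\paragraph{Conclusions (a) and (b).}
Let $u=\xi/\Delta=\sqrt\xi/(\sqrt\alpha+\sqrt\xi)$, and define
\[
\Psi_t=V_t\log(1+u)+\alpha\Nb_t\log(1-u)-\xi N_t .
\]
By Cauchy--Schwarz, \eqref{eq.key}, and \eqref{eq.exp}, every stopping time satisfies
\[
\E_Qe^{\Psi_\sigma/2}=\E_P\Big[\Lambda_\sigma e^{-\xi N_\sigma/2}\big((1+u)^{V_\sigma}(1-u)^{\alpha\Nb_\sigma}\big)^{1/2}\Big]\le1 .
\]
Apply Jensen's inequality at a fixed time. Apply Markov's inequality at the first time $\Psi_t$ exceeds $2y$, truncated at a horizon that tends to infinity. This gives
\begin{equation}\label{eq.psi}
\E_Q\Psi_t\le0,\qquad Q\big(\sup_t\Psi_t>2y\big)\le e^{-y}.
\end{equation}
Concavity of the logarithm gives $-\log(1-u)\le\log(1+u)/(1-u)$. We also use the elementary bound
\[
\frac1{\log(1+u)}\le\frac1u+\frac12\le\frac{3\Delta}{2\xi}.
\]
Since $\frac\alpha{1-u}+\xi(\frac1u+\frac12)=\alpha+\sqrt{\alpha\xi}+\Delta+\frac\xi2\le\alpha+2\Delta$, the definition of $\Psi_t$ yields
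\begin{equation}\label{eq.VPsi}
V_t\le(\alpha+2\Delta)\Nb_t+\frac{\Psi_t}{\log(1+u)}.
\end{equation}
Combining \eqref{eq.VPsi} with the two parts of \eqref{eq.psi} proves (a) and (b).

\paragraph{Conclusion (c).}
Let $J=\lfloor\log_2(1/\xi)\rfloor\ge1$ and $m=2^J$, so that $1/2<\xi m\le1$. On $\{N_k\ge m\}$, inequality \eqref{eq.VPsi} gives $\FDP(k)\le\alpha+2\Delta+3\Delta(\Psi_k\vee0)$. By \eqref{eq.psi}, $\E_Q(\Psi_k\vee0)\le2$. On $\{N_k<m\}$ we use \eqref{eq.VM}. Thus
\begin{equation}\label{eq.split}
\E_Q\FDP(k)\le\alpha+8\Delta+\E_QY,\qquad Y=\frac{M_k}{\Nb_k}\,I(N_k<m).
\end{equation}

Under $P$, we have $Y=M_{\sigma(m)}/\Nb_{\sigma(m)}-I(N_k\ge m)M_{\sigma(m)}/m$. By \eqref{eq.mom},
\[
\E_PY\le\frac{\E_P|M_{\sigma(m)}|}{m}\le\sqrt{2\alpha/m}\le2\sqrt{\alpha\xi}.
\]

To pass to $Q$, write $Y=\sum_{i=1}^JY_i$, where $Y_i=Y\cdot I(2^{i-1}\le\Nb_k<2^i)$. With $\sigma=\sigma(2^i)$,
\[
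Y_i=\frac{M_\sigma}{\Nb_\sigma}\,I(2^{i-1}\le\Nb_\sigma<2^i).
\]
So $Y_i$ is $\mathcal G_\sigma$-measurable, and \eqref{eq.mom} gives $\E_PY_i^2\le8\alpha2^{-i}$. Since $N_\sigma\le2^i$ and $\xi2^i\le1$, condition \eqref{eq.key} gives $\E_P(\Lambda_\sigma-1)^2\le e^{\xi2^i}-1\le2\xi2^i$. By Cauchy--Schwarz,
\[
\E_QY_i-\E_PY_i=\E_P\big[(\Lambda_\sigma-1)Y_i\big]\le4\sqrt{\alpha\xi}.
\]
Summing over $i$ gives $\E_QY\le(2+4J)\sqrt{\alpha\xi}$. Substituting in \eqref{eq.split} gives $\FDR(k)\le\alpha+(10+4J)\Delta$, which proves (c).\qed

\end{document}
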